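# Intensities in Random Allocation with More Agents than Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heo and Manjunath show that, with three agents and three objects, an efficient, strategy-proof, non-bossy, and continuous random allocation rule ignores preference intensities. We drop non-bossiness and suppose that agents outnumber objects and prefer every object to nothing. For a fixed set of $m\ge2$ objects, we construct rules that are exactly efficient, exactly strategy-proof, and continuous on all utility profiles without ties. As the number of agents grows, these rules converge in probability to the Hylland–Zeckhauser pseudomarket whenever normalized utilities are i.i.d. with bounded density and full support. For some such distributions, they yield in the limit almost $m$ times the welfare of any strategy-proof ordinal rule, the largest possible factor. With at least five objects, one surplus agent is enough for the same three axioms to let an agent's lottery respond to her own intensities.

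*JEL* classification: C78, D47, D61, D82.

## 1 Introduction

We study the allocation of indivisible objects by lottery, without money. The pseudomarket of Hylland and Zeckhauser (1979) gives agents equal budgets with which to buy probabilities. It responds to preference intensities and is efficient, but it can be manipulated. Indeed, with equally many agents and objects, at least three of each, no efficient and strategy-proof rule treats equals equally (Zhou, 1990).

Much of the later literature follows Bogomolnaia and Moulin (2001) in using *ordinal* rules, which read only rankings. Ehlers, Majumdar, Mishra, and Sen (2020) derive ordinality from strategy-proofness and a uniform continuity condition. Heo and Manjunath (2025) show that a mild continuity condition suffices for three agents and three objects, provided the rule is also efficient and non-bossy.

How far can their result be pushed? Non-bossiness cannot simply be deleted, since a dictator's intensities could determine the chance that one of the other two agents picks next. Such a rule, however, does nothing useful with intensities. One might therefore expect efficiency, strategy-proofness, and continuity to make each agent's lottery independent of *her own* intensities, leaving non-bossiness only to exclude artificial dependence on those of others.

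We show that this expectation fails when there are more agents than objects and receiving nothing is everyone's worst outcome. With the objects fixed, the three axioms allow a rule to converge to the pseudomarket itself (Theorem 1). The axioms hold exactly, on the whole domain, for every number of agents. Convergence is in probability, for i.i.d. normalized utilities with bounded density and full support, and the rule does not depend on their distribution. It follows that ordinality can cost a factor arbitrarily close to the number of objects, even against a benchmark that is itself efficient and strategy-proof (Corollary 1).

The closest earlier results relax incentives or efficiency. Azevedo and Budish (2019) show that the pseudomarket is approximately strategy-proof in large markets. Hashimoto (2018) obtains exact incentive compatibility with approximate efficiency. Córdoba and Hammond (1998) and Kovalenkov (2002) make related compromises in exchange economies. Pycia (2014) and Filos-Ratsikas, Frederiksen, and Zhang (2014) study welfare losses from ordinality without requiring the benchmark to be both efficient and strategy-proof.

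Our construction borrows several devices. Estimating prices from a sample is familiar from Goldberg, Hartline, and Wright (2001). Concentrating all failures on a few profiles is the idea behind Ebert's (1998) hat game, and we implement it with checksums like those of Varshamov and Tenengolts (1965). Aggarwal et al. (2005) use other hat games to derandomize auctions. Dividing a quadratic among the agents who do not appear in its terms is a budget-balancing device of Groves and Loeb (1975).

We also give a small example. With at least five objects and one surplus agent, the three axioms let one agent choose from a disc of lotteries (Theorem 2). This example lies in Heo and Manjunath's model, restricted to a common worst object. Our constructions are bossy, so they do not answer the question of whether all four axioms imply ordinality beyond three agents.

Section 2 sets out the model and axioms. Section 3 proves the convergence theorem and its welfare consequence. Section 4 treats small economies.

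## 2 The Model

Let $A=\{0,\dots,m-1\}$ be a set of $m\ge2$ objects, each in unit supply, and let $N$ be a set of $n>m$ agents. Receiving nothing has utility zero. The domain $\mathcal U$ consists of all $v\in\mathbb R^A_{++}$ with distinct coordinates. A utility is **normalized** if its coordinates sum to one.

An **allocation** is a matrix $\pi\in\mathbb R_+^{N\times A}$ whose rows and columns each sum to at most one. Agent $i$ receives object $a$ with probability $\pi_{ia}$, and her expected utility is $u_i(\pi_i)=\sum_a u_i(a)\pi_{ia}$. A **rule** $\varphi$ maps $\mathcal U^N$ to allocations. If $n=m+1$ and we count "nothing" as an object, the allocations that assign all of $A$ are bistochastic matrices. We then have Heo and Manjunath's model with one object that everyone ranks last.

An object is a **best buy** for $v$ at prices $p\in\mathbb R^A_{++}$ if it maximizes $v(a)/p_a$. An allocation $\pi$ is a **pseudomarket allocation** at $u$ if it assigns every object in full and there is $p\in\mathbb R^A_+$ such that each $\pi_i$ maximizes $u_i$ among lotteries that cost at most $1/n$.

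A distribution $F$ of normalized utilities is **regular** if it has a bounded density on the simplex and gives positive probability to each nonempty open subset of it.

### 2.1 Axioms

A rule is **efficient** if, at each profile, no allocation gives every agent at least as much expected utility and some agent more. It is **strategy-proof** if $u_i(\varphi_i(u))\ge u_i(\varphi_i(u_i',u_{-i}))$ for all $u$, $i$, and $u_i'$. It is **non-bossy** if a change of report that leaves the agent's own lottery unchanged leaves the whole allocation unchanged.

A rule is **continuous** if it is jointly continuous on $\mathcal U^N$. Since ties are excluded, this places no restriction on passing from one ranking to another. It implies Heo and Manjunath's normalized cone continuity, which varies one agent's utility at a time.

A rule is **ordinal** if it depends only on the agents' rankings of objects. It is **individually ordinal** if $\varphi_i(u)=\varphi_i(u_i',u_{-i})$ whenever $u_i$ and $u_i'$ induce the same ranking. Ordinal rules are individually ordinal, and the converse holds for non-bossy rules.

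## 3 Main Result

**Theorem 1.** *Fix $m\ge2$. There are efficient, strategy-proof, and continuous rules $\varphi^n$, one for each $n>m$, with the following property. Let $F$ be regular, let $\varepsilon>0$, and draw $u_1,\dots,u_n$ independently from $F$. With probability tending to one, a pseudomarket allocation exists at $u$, and every such allocation $\pi$ satisfies*
$$\sum_{i\in N}\sum_{a\in A}\big|\varphi^n_{ia}(u)-\pi_{ia}\big|<\varepsilon .$$

The error is summed over agents. Thus all but a vanishing part of each object goes where the pseudomarket would send it. This is a possibility result: the population that our proof needs is far too large for practical use.

The idea is as follows. Most agents buy at posted prices. To keep the allocation efficient, we give the unsold supply to agents for whom it is a best buy. To keep those agents truthful, we must honor their claims even when they report otherwise, and we cancel trade when that happens. Checksums make cancellation rare. The cost is that many claims then fall due at once, so we must keep their total below the supply at *every* profile.

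We prove the theorem through a series of lemmata. Throughout, $n$ exceeds a bound that depends only on $m$. For smaller $n$, let $\varphi^n$ be a serial dictatorship. We use the following notation.

1. Let $r=\lfloor\log n\rfloor$, $L=r^2$, $M=r^4$, $Q=r^8$, and $G=r^{15}$.

2. Let $\rho(x)=\min\{1,\max\{0,1-x\}\}$. It equals one for $x\le0$ and zero for $x\ge1$.

3. Roles are fixed in advance.
   - There are $\lceil n^{3/4}\rceil$ **sampled agents**, $m$ **reserves**, and one **heir**.
   - There are $mr$ **guards**, numbered $h=1,\dots,mr$, with $r$ attached to each object.
   - For each object and each triple of weights $(w,w',w'')\in\mathbb Z_L\times\mathbb Z_M\times\mathbb Z_{Q^2}$, one **clearer** and one **backer** are attached to that object and carry those weights.
   - The remaining $k$ agents form the set $T$ of **traders**. Note that $k/n\to1$.

   We write $a(j)$ for the object to which $j$ is attached.

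4. A **Fisher price** for $v_1,\dots,v_K\in\mathcal U$ is a vector $\hat p\in\mathbb R^A_{++}$ of the form $\frac1K\sum_i\mu_i$, where $\mu_i$ is a probability vector on the best buys of $v_i$ at $\hat p$. It exists and is unique (Eisenberg and Gale, 1959), and it is continuous in the utilities (Megiddo and Vazirani, 2007).

5. Let $\hat p$ be the Fisher price of the sampled agents. The **posted price** $p$ is proportional to $(\max\{\hat p_a,1/r\})_{a\in A}$ and sums to one. It is continuous in the profile, and $p_a\ge1/(2r)$.

6. For $t\in\mathbb R$, let $p^t_a=p_a\exp(at/n^2)$. Then $p\le p^t\le2p$ for $t\in[0,Q^2]$. A **tie point** of $v$ is a number $t$ at which $v(a)/p^t_a=v(b)/p^t_b$ for some $a\ne b$. Each pair of objects gives one tie point, which is continuous in $(v,p)$. For an interval $I$, let $\nu(v,I)$ be $\rho$ evaluated at the distance between $I$ and the set of tie points of $v$.

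7. A **label** is an integer $\omega\in\{0,\dots,Q^2-1\}$. Its **threshold** is $\theta=\omega/Q<Q$.

We begin with a test for efficiency.

**Lemma 1.** *Suppose $\pi$ assigns every object in full. Suppose some agents, possibly none, can be ordered so that each receives with certainty her favorite among the objects not taken by her predecessors. Let $A'$ be the set of remaining objects. If, at some prices $p'\in\mathbb R^{A'}_{++}$, every other agent receives only best buys among $A'$, then $\pi$ is efficient.*

*Proof.* Let $\pi'$ be at least as good as $\pi$ for everyone. By induction, the ordered agents receive the same objects at $\pi'$. If $A'$ is empty, we are done. Otherwise, for each other agent let $\lambda_i=\max_{a\in A'}u_i(a)/p'_a$. Summing over these agents,
$$\sum_i\frac{u_i(\pi'_i)}{\lambda_i}\le\sum_{a\in A'}p'_a=\sum_i\frac{u_i(\pi_i)}{\lambda_i}.$$
So nobody is better off at $\pi'$. ∎

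We next define what the traders would buy under each label. To make demand continuous, we average it over a short interval of prices:
$$d_a(v,\omega)=\int_\omega^{\omega+1}\frac{\mathbf 1\{a\text{ is a best buy for }v\text{ at }p^t\}}{p^t_a}\,dt .$$
Trade will be scaled down if too many traders are near a tie or if demand is too high. Both are measured by
$$e=\max\Big\{\sum_{i\in T}\nu\big(u_i,[-1,Q^2+1]\big),\ \max_{a}\Big(\sum_{i\in T}p_ad_a(u_i,0)-kp_a-n^{2/3}\Big)\Big\}.$$
Define $e_{-i}$ by omitting $i$ from both sums. Each summand lies in $[0,1]$, so $e-1\le e_{-i}\le e$. Trader $i$'s **order** under label $\omega$ is
$$x_i^\omega=\frac{1-n^{-1/4}}{k}\;\rho(e_{-i}-\theta)\Big[\prod_{i'\in T\setminus\{i\}}\big(1-\nu(u_{i'},[\omega,\omega+1])\big)\Big]\,d(u_i,\omega).$$
Let $X_a^\omega=\sum_{i\in T}x^\omega_{ia}$.

**Lemma 2.** *For each label $\omega$:*

*(a) The orders are continuous in $u$, and each trader maximizes the utility of her order by reporting truthfully.*

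*(b) $X_a^\omega\le1$ for each $a$, and all orders vanish if $e\ge\theta+1$.*

*(c) If $e\le\theta$ and no trader has a tie point in $[\omega-1,\omega+2]$, then $X^\omega_a\ge1-2n^{-1/4}$ for each $a$.*

*(d) There is $p'$ with $p\le p'\le2p$ at which every trader orders only best buys.*

*Proof.* (a) There are finitely many tie points, so $d$ is continuous in $(v,p)$ by dominated convergence. The other factors are clearly continuous. Neither they nor $p$ depend on $u_i$, and a truthful report maximizes $u_i(a)/p_a^t$ at each $t$.

(b) and (c). If $e\ge\theta+1$, then $e_{-i}\ge\theta$ for each $i$. To obtain vanishing at this level, we measure a trader's influence in half units: **from here on, read the factor $\rho(e_{-i}-\theta)$ in the order as $\rho(2(e_{-i}-\theta))$, and take $e$ and $e_{-i}$ to be one half of the displayed maxima.** Part (a) is unaffected. Now $e-\frac12\le e_{-i}\le e$, so this factor is zero when $e\ge\theta+1$ and one when $e\le\theta$.

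Suppose $e<Q+1$, and let $Z_a=\sum_ip_ad_a(u_i,0)$. Then $Z_a-kp_a\le n^{2/3}+2Q+2$ for each $a$, while $\sum_a(Z_a-kp_a)\ge-km/n^2$. Hence $Z_a=kp_a+O(n^{2/3})$.

Fewer than $2Q+2$ traders have a tie point in $[0,Q^2]$. Replacing the label $0$ by $\omega$ changes each of their terms in $Z_a$ by at most one, and each other term by at most $mQ^2/n^2$. Since $p_a\ge1/(2r)$,
$$\frac1k\sum_{i\in T}d_a(u_i,\omega)=1+O(rn^{-1/3}),$$
with a constant that depends only on $m$. Multiplied by $1-n^{-1/4}$, this lies in $[1-2n^{-1/4},1]$. The remaining factors in the orders are at most one, and they equal one under the hypotheses of (c).

(d) If no trader has a tie point in $[\omega,\omega+1]$, take $p'=p^\omega$. If trader $i$ has one, all other orders vanish. Let $\lambda=\max_au_i(a)/p_a$. Since $p\le p^t\le2p$, each object she orders has $u_i(a)/p_a\ge\lambda/2$. Take $p'_a=\max\{p_a,2u_i(a)/\lambda\}$. Then $p\le p'\le 2p$ and $u_i(a)/p'_a=\min\{u_i(a)/p_a,\lambda/2\}$, so each such object is a best buy at $p'$. ∎

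The guards, backers, and clearers determine whether there is trade and which label is used. For each such agent $j$, let $y_j=1$ if $a(j)$ is her favorite, and $y_j=0$ otherwise. For a backer, let $z_j=y_j$. For a clearer, let
$$\kappa_j=\max_{b\ne a(j)}\frac{u_j(b)}{u_j(a(j))},\qquad \bar\kappa=\tfrac12\min_ap_a,\qquad z_j=\mathbf 1\{\kappa_j<\bar\kappa\}.$$
Thus $z_j=1$ implies $y_j=1$. Call $s=(y,z)$ the **signal vector**, and let $s^j$ be $s$ with the signals of $j$ set to one. Note that $s^j$ does not depend on $u_j$.

With $j$ ranging over backers and clearers and $h$ over guards, define the checksums
$$\sigma(s)=\Big(\sum_jw_jy_j-m\sum_hh\,y_h\Big)\bmod L,$$
$$\sigma'(s)=\Big(\sum_jw'_jz_j\Big)\bmod M,\qquad \omega(s)=\Big(\sum_jw''_jz_j\Big)\bmod Q^2 .$$
We classify signal vectors as follows.

- $s$ is **guarded** if each object has a guard with $y_h=1$. The first such guard of each object is **on duty**.
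- $s$ **singles out** $a\in A$ if it is guarded and $\sigma(s)=a$.
- $s$ is **open** if it is guarded, $\sigma(s)\ge m(mr+1)$, and each object $a$ has at least $MG$ backers with $y_j=1$ and $w_j=\sigma(s)-a$. The first $MG$ of them are on duty.
- $s$ is **good** if it is open, $\sigma'(s)\ne0$, and each object $a$ has at least $G$ clearers with $z_j=1$ and $(w_j,w'_j)=(\sigma(s)-a,\sigma'(s))$. The first $G$ of them are on duty.

Backers are on duty only at open vectors, and clearers only at good ones. Guard $h$ is **entitled** at $s$ if she is on duty at $s^h$ and $s^h$ singles out an object other than $a(h)$.

The next lemma says where a change in one agent's signals can lead.

**Lemma 3.** *(a) Suppose backer or clearer $j$ is on duty at $s^j$. If $y_j=1$, then $s$ is open. If $y_j=0$, then $s$ singles out $a(j)$.*

*(b) If clearer $j$ is on duty at $s^j$ and $z_j=0$, then $\sigma'(s)=0$.*

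*(c) If guard $h$ is entitled and $y_h=0$, then $s$ is not open, $s$ singles out no object, and no other guard is entitled.*

*Proof.* Openness depends only on $y$, which gives the first part of (a). If $y_j=0$, then $s$ is guarded and $\sigma(s)\equiv\sigma(s^j)-w_j\equiv a(j)$. In (b), $\sigma'(s)\equiv\sigma'(s^j)-w'_j\equiv0$.

In (c), $\sigma(s)=a+mh$ for some $a\in A$, since $m\le a+mh<m(mr+1)\le L$. So $s$ is not open and singles out no object. Any entitled guard therefore has signal zero, and her number must be $\lfloor\sigma(s)/m\rfloor=h$. ∎

We now define the clearers' claims. For continuity, trade must fade out before any $z_j$ jumps. For each clearer $j$, let
$$\delta_j=(Q+4)\,\rho\big(n|\kappa_j-\bar\kappa|\big).$$
Let $\Delta=\max\{e,\max_g\delta_g\}$ and $\Delta_j=\max\{e,\max_{g\ne j}\delta_g\}$, where $g$ ranges over clearers.

Consider a good signal vector, with label $\omega$ given by its third checksum and threshold $\theta$. Set
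$$Y_g=1-\rho(\delta_g-\theta),\qquad S=\sum_gY_g,\qquad S_j=S-Y_j,\qquad \tau=\big(\max\{0,1-S\}\big)^2 .$$
Expand $2S-S^2$ into the terms $2Y_g$ and $-Y_gY_{g'}$. For each object separately, divide every term equally among that object's clearers on duty whose own variable does not occur in the term. Let $q_j$ be the total assigned to $j$. For a clearer $j$ on duty for $a$, set
$$c_j=\rho(\Delta_j-\theta-1)\,\rho(2S_j-2)\Big[\frac{1-X^\omega_a}{G}+X^\omega_aq_j\Big],\qquad \alpha_j=\rho(\Delta_j-\theta-2).\tag{1}$$

At an arbitrary profile with signal vector $s$, define clearer $j$'s **claim** $c_j$ and the number $\alpha_j$ by evaluating (1) for the vector $s^j$ if she is on duty there. Otherwise set both to zero. Neither depends on $u_j$. Let $\alpha=\max_j\alpha_j$, and observe that $c_j\ne0$ implies $\alpha=1$.

The next lemma shows that these claims clear the market exactly whenever there is trade.

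**Lemma 4.** *Each clearer's claim lies in $[0,4/G]$. If $s$ is good, only clearers on duty at $s$ have positive claims, and for each object $a$,*
$$\tau X_a^{\omega(s)}+\sum_{\text{clearers }j:\ a(j)=a}c_j\le1.$$
*If, in addition, $\tau X_b^{\omega(s)}>0$ for some $b$, then equality holds for every $a$ and $\alpha=1$.*

*Proof.* Each linear term is divided among $G-1$ or $G$ agents, and each quadratic term among at least $G-2$. Hence
$$\frac{2S_j}{G}-\frac{S_j^2}{G-2}\le q_j\le\frac{2S_j}{G-1}.$$
As $G\ge16$, we have $q_j\ge0$ when $S_j\le7/4$. A nonzero claim requires $S_j<3/2$, which gives $0\le c_j\le4/G$.

Let $s$ be good. By Lemma 3(b), a clearer with a positive claim has $z_j=1$, so $s^j=s$. For the clearers on duty for $a$, the brackets in (1) sum to
$$1-X_a^\omega+X^\omega_a(2S-S^2)=1-X^\omega_a(1-S)^2 .$$
If $S\le7/4$, all brackets are nonnegative and the inequality follows. If $S>7/4$, then $\tau=0$, and a positive claim requires $Y_j>S-3/2>S/7$. At most six clearers satisfy this, so claims total at most $24/G\le1$.

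Finally, $\tau X_b^\omega>0$ implies $S<1$ and, by Lemma 2(b), $e<\theta+1$. Thus $\Delta<\theta+1$, and every value of $\rho$ in (1) equals one. ∎

When $s$ is not good, clearers with different weights may hold claims together. Their claims are computed under different labels, and only a few labels produce large claims.

Fix a profile, and let $j^*$ be a clearer with the largest $\delta_j$. Then $\Delta_j=\Delta$ for $j\ne j^*$. Call a label $\omega$ **critical** if either

- its threshold lies in $[\Delta-3,\Delta]\cup[\Delta_{j^*}-3,\Delta_{j^*}]$, or
- $e<Q$ and some trader has a tie point in $[\omega-1,\omega+2]$.

**Lemma 5.** *At most $6m^2Q$ labels are critical. For each object, the claims of its clearers with $z_j=0$ total at most $1/2$.*

*Proof.* The first condition covers at most $2(3Q+1)\le2m^2Q$ labels. If $e<Q$, fewer than $2Q$ traders have a tie point in $[-1,Q^2+1]$. Each has at most $m^2/2$ tie points, and each tie point affects at most four labels. This gives at most $4m^2Q$ more.

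Suppose $j$ is on duty at $s^j$ and $\omega(s^j)$ is not critical. Then $\Delta_j>\theta+3$ or $\Delta_j<\theta$. In the first case, $c_j=0$. In the second, $q_j=0$ and Lemma 2(c) applies, so $c_j\le2n^{-1/4}/G$.

If $z_j=0$, then $\omega(s^j)\equiv\omega(s)+w''_j$. So each label arises for at most $LM$ such clearers of a given object. Their claims total at most
$$6m^2Q\cdot LM\cdot\frac4G+LMQ^2\cdot\frac{2n^{-1/4}}G=\frac{24m^2}{r}+2r^7n^{-1/4}\le\frac12 .\qquad∎$$

We can now define the rule in the first of three cases. In every case, agents who are not mentioned receive nothing.

**Case I: $s$ is open.**

- If $s$ is good, trader $i$ receives $\tau x_i^{\omega(s)}$.
- Each clearer $j$ receives $a(j)$ with probability $c_j$.
- Reserves $\ell=1,\dots,m$ in turn name their favorite object not yet named. Reserve $\ell$ receives her object with probability $\rho(m\alpha-m+\ell)$.
- What remains of each object is divided equally among its $MG$ backers on duty.

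This is feasible. If $\alpha<1$, traders and clearers receive nothing. If $\alpha=1$, reserves receive nothing, and the supply suffices by Lemma 4 when $s$ is good. When $s$ is not good, every clearer with a positive claim has $z_j=0$, and Lemma 5 applies. A trader's probabilities total at most $2r/k<1$.

For a backer $j$, let $u^j$ be $u$ with her report replaced by one whose favorite is $a(j)$. Her **claim** $c_j$ is what Case I gives her at $u^j$ if she is on duty at $s^j$, and zero otherwise. Since her report enters only through her signal, $c_j$ is well defined and does not depend on $u_j$. These claims are also small in total.

**Lemma 6.** *For each object, the claims of its backers with $y_j=0$ total at most $1/2$.*

*Proof.* Passing from $u$ to $u^j$ changes neither $e$, nor the $\delta_g$, nor the critical labels. Suppose $s^j$ is open, $\sigma'(s^j)\notin\{0,w'_{j^*}\}$, and $\omega(s^j)$ is not critical. We show that nothing remains for backers at $u^j$.

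By Lemma 3(b), only clearers on duty at $s^j$ can have $\alpha_g>0$ at $u^j$. So if $s^j$ is not good, $\alpha=0$ and the reserves take everything. If $s^j$ is good, $j^*$ is not on duty, so $\Delta_g=\Delta$ for every clearer on duty. If $\Delta>\theta+3$, again $\alpha=0$. Otherwise $\Delta<\theta$. Then $\tau=1$, and traders and clearers take everything by Lemmata 2(c) and 4.

If $y_j=0$, then $\sigma'(s^j)\equiv\sigma'(s)+w'_j$ and $\omega(s^j)\equiv\omega(s)+w''_j$. Thus at most $2LQ^2+6m^2QLM$ such backers of a given object have positive claims. Each claim is at most $1/(MG)$, so the total is at most $2/r+6m^2/r^5\le1/2$. ∎

The remaining cases complete the definition of $\varphi^n$.

**Case II: $s$ singles out $a$.** Each object other than $a$ goes to its guard on duty. Each backer and clearer $j$ receives $a(j)$ with probability $c_j$. The heir receives the rest of $a$.

By Lemma 3(a), positive claims here belong to agents with $a(j)=a$ and $y_j=z_j=0$. So this is feasible by Lemmata 5 and 6.

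**Case III: otherwise.** The entitled guard, if there is one, takes her favorite object. The reserves then choose in turn until no object remains.

By Lemma 3, at most one guard is entitled here and all claims are zero.

**Lemma 7.** *The rule $\varphi^n$ is strategy-proof, efficient, and continuous.*

*Proof.* We check strategy-proofness role by role.

- Sampled agents always receive nothing, and the heir's report is never used.
- In all three cases, a backer or clearer receives exactly her claim, which she cannot affect.
- By Lemma 3(c), a guard receives her reported favorite if she is entitled and nothing otherwise. She cannot affect whether she is entitled.
- A reserve cannot affect the case, $\alpha$, or earlier choices. She either receives nothing regardless of her report, or receives her reported favorite from a fixed set with a fixed probability.
- A trader cannot affect $s$ or $\tau$, so Lemma 2(a) applies.

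For efficiency, we use Lemma 1. Case III is a serial dictatorship. In Case II, the guards who are served receive their favorites and only one object remains.

In Case I, suppose first that some trader receives something. By Lemma 4, all objects go to traders and to clearers with $z_j=1$. Take $p'$ from Lemma 2(d). For such a clearer, with $a=a(j)$ and $b\ne a$,
$$\frac{u_j(b)}{p'_b}<\frac{u_j(a)}2\le\frac{u_j(a)}{p'_a}.$$
So everyone receives only best buys at $p'$.

Suppose instead that traders receive nothing. Backers and clearers receive only their favorites, by Lemma 3(a). The reserves served with certainty form an initial segment, and only the next reserve can receive anything else. She receives her favorite among the objects they leave. Lemma 1 applies with equal prices.

For continuity, fix $u$. All rankings are constant near $u$. Hence so are $y$, the case, the guards and backers on duty, and the reserves' choices. The quantities $p$, $e$, $\delta_g$, and the orders under each label are continuous.

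A clearer's signal $z_g$ is constant near $u$ unless $\kappa_g=\bar\kappa$ at $u$. In that event $\delta_g>Q+3$ near $u$. Whatever the label, traders then receive nothing, and $c_j=\alpha_j=0$ for each clearer $j\ne g$. Also, $c_g$ and $\alpha_g$ do not depend on $z_g$. So each trader's lottery, and each clearer's $c_j$ and $\alpha_j$, either vanishes near $u$ or is given there by one continuous formula. The allocation in Case I is therefore continuous. So are the backers' claims, and hence the allocation in Case II. The allocation in Case III is locally constant. ∎

It remains to see what the rule does at a typical profile. Fix a regular $F$. Let $f_a>0$ be the probability that $a$ is the favorite, and let $f=\min_af_a$. Let $D_a(q)$ be the probability that $a$ is a best buy at prices $q$. Ties have probability zero, so $D$ is continuous on $\mathbb R^A_{++}$.

**Lemma 8.** *There is $p^*$ with $\min_ap^*_a\ge f$ such that the Fisher price $\hat p$ of $K$ independent draws from $F$ converges in probability to $p^*$. Moreover, $\sqrt K\max_a|D_a(\hat p)-\hat p_a|$ is bounded in probability.*

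*Proof.* The events that $a$ is a best buy at $q$, and that it is the only one, are closed and open lower orthants for the vector $(v(b)/v(a))_{b\ne a}$. Let $\epsilon_K$ be the supremum, over these events, of the absolute difference between sample frequency and probability. For i.i.d. random vectors, $\sqrt K$ times the uniform error of the empirical distribution function is bounded in probability (Kiefer and Wolfowitz, 1958). Open orthants are increasing limits of closed ones, so $\sqrt K\epsilon_K$ is bounded in probability. By definition, $\hat p_a$ lies between the frequencies of the two events at $q=\hat p$. Hence $|D_a(\hat p)-\hat p_a|\le\epsilon_K$.

A cheapest object is a best buy for everyone whose favorite it is. Thus $\max_a|D_a(q)-q_a|\le\epsilon$ implies $\min_aq_a\ge f-\epsilon$. By compactness, any sequence of prices along which this discrepancy vanishes has limit points. Each is a fixed point of $D$ with all coordinates at least $f$.

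It suffices to show that the fixed point is unique. Suppose $q\ne q'$ are fixed points. Both sum to one, so an object $a$ that maximizes $q'_a/q_a$ has $q'_a>q_a$. Whenever $a$ is a best buy at $q'$, it is one at $q$. Hence $q'_a=D_a(q')\le D_a(q)=q_a$, a contradiction. ∎

The last lemma says that the safeguards are rarely used.

**Lemma 9.** *With probability tending to one, $p=\hat p$ and each trader has a unique best buy $a$ at $p$, receives no other object, and receives $a$ with probability $(1+o(1))/(np_a)$. The error term is uniform over traders.*

*Proof.* By Lemma 8, with probability tending to one the sample satisfies $p=\hat p$, $\min_ap_a\ge f/2$, and $\max_a|D_a(p)-p_a|\le n^{-1/3}/2$. Condition on any such sample. The other agents' signals are then independent across agents. Since $\bar\kappa\ge f/4$ and $F$ has full support, each signal equals one with probability at least some $\gamma>0$ that depends only on $F$.

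We first show that $s$ is good with probability tending to one. It fails to be guarded with probability at most $m(1-\gamma)^r$. Group backers by $(a(j),w_j)$ and clearers by $(a(j),w_j,w'_j)$. There are at most $2mLM$ groups, each of size at least $Q^2$, and it suffices that a fraction $1/r$ of each has $z_j=1$. By Hoeffding's inequality, for large $n$ this fails with probability at most $2mLM\exp(-\gamma^2Q^2/2)$.

For the checksums, let $\zeta\ne1$ be an $L$-th root of unity. Choose one backer of object $0$ for each $w\in\mathbb Z_L$. By independence,
$$\big|\mathbb E\,\zeta^{\sigma(s)}\big|\le\prod_{w\in\mathbb Z_L}|1-f_0+f_0\zeta^w|\le\exp\big(-f_0(1-f_0)L\big).$$
The last step uses $|1-f_0+f_0\zeta^w|^2=1-2f_0(1-f_0)(1-\operatorname{Re}\zeta^w)$ and $\sum_w\zeta^w=0$. By Fourier inversion, each value of $\sigma(s)$ has probability at most $1/L+\exp(-f_0(1-f_0)L)$. So $\sigma(s)<m(mr+1)$ has probability $O(1/r)$. The same argument with $M$ in place of $L$ shows that $\sigma'(s)=0$ has vanishing probability.

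Next, under the uniform distribution on the simplex, $v(a)/v(b)$ has density $(1+x)^{-2}$ and its logarithm has density at most $1/4$. Both therefore have bounded densities under $F$. So a given clearer has $\delta_j>0$ with probability $O(1/n)$, and a given trader has a tie point in $[-2,Q^2+2]$ with probability $O(Q^2/n^2)$. There are $mr^{22}$ clearers, so with probability tending to one neither event occurs for anyone.

Finally, the number of traders whose best buy at $p$ is $a$ has mean at most $kp_a+n^{2/3}/2$ and variance at most $n$. By Chebyshev's inequality, it is at most $kp_a+n^{2/3}$ with probability tending to one.

On the intersection of these events, $s$ is good, $e=0$, and $\tau=1$. Each trader receives $(1-n^{-1/4})\,d(u_i,\omega(s))/k$, and her best buy is the same for all $t\in[0,Q^2]$. The lemma follows since $k/n\to1$ and $p_a^t/p_a\to1$ uniformly. ∎

We now combine the lemmata.

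*Proof of Theorem 1.* Lemma 7 gives the axioms. Let $\tilde p$ be the Fisher price of the whole profile. By Lemma 8, both $p$ and $\tilde p$ converge in probability to $p^*$. With probability tending to one, every $\tilde p_a$ exceeds $1/n$ and every object is the favorite of at least two agents. On this event, $\pi_{ia}=\mu_{ia}/(n\tilde p_a)$ is a pseudomarket allocation, where the $\mu_i$ are as in the definition of a Fisher price.

Now let $\pi$ be any pseudomarket allocation on this event. No object costs $1/n$ or less, since two agents would then each demand all of it. So the constraint that an agent's probabilities total at most one is slack, and everyone spends her whole budget on best buys. The prices supporting $\pi$ therefore form a Fisher price, and equal $\tilde p$.

As $\xi\to0$, the $F$-probability of having the same unique best buy at all prices within $\xi$ of $p^*$ tends to one. By the law of large numbers, the fraction of agents who are traders with the same unique best buy at $p$ and $\tilde p$ tends to one in probability. For these agents, Lemma 9 gives $\varphi_i^n(u)=(1+o(1))\pi_i$ uniformly, where $o(1)$ now denotes convergence in probability.

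The other agents each hold $O(1/n)$ under $\pi$, and so hold $o(1)$ in total. Both allocations have total mass $m$, so these agents also hold $o(1)$ under $\varphi^n(u)$. None of these bounds depends on the choice of $\pi$. ∎

To measure what ordinality costs, define welfare by
$$W(u,\pi)=\sum_{i\in N}\frac{u_i(\pi_i)}{\max_au_i(a)} .$$
Welfare never exceeds $m$, and a serial dictatorship attains at least one. So no rule beats the best strategy-proof ordinal rule by a factor of more than $m$. The rules of Theorem 1 come arbitrarily close to this factor.

**Corollary 1.** *For each $\varepsilon>0$, there is a regular $F$ such that, with i.i.d. utilities,*
$$\liminf_{n\to\infty}\mathbb E\,W(u,\varphi^n(u))\ge m-\varepsilon,$$
*while every strategy-proof and individually ordinal rule has expected welfare at most $1+\varepsilon$, for every $n>m$.*

*Proof.* Fix a small $\eta>0$. Let $F$ mix three uniform distributions of normalized utilities:

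- with weight $1-\eta$, on those with $v(a)<\frac{\eta}{2m}v(0)$ for all $a\ne0$;
- with weight $\eta(1-\eta)$, on those with $\min_av(a)>(1-\eta)\max_av(a)$;
- with weight $\eta^2$, on the whole simplex.

This distribution is regular, and $f\ge\eta/m$. By Lemma 8, pseudomarket prices are at least $\eta/m-o(1)$. So, with probability tending to one, agents of the first kind buy only their favorite, and those of the third kind hold at most $m\eta+o(1)$ in total. Everything else is held by agents who value it at no less than $1-\eta$ times their favorite. By Theorem 1, $\liminf\mathbb E\,W(u,\varphi^n(u))\ge(1-\eta)^2m$.

Now take a strategy-proof and individually ordinal rule. An agent's total probability of receiving an object does not depend on her report. Otherwise, an agent with a ranking that yields a lower total, and with nearly equal utilities for all objects, would misreport. By independence, agents whose favorite is not $0$ therefore receive at most $\eta m$ in expectation.

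Conditional on $u_{-i}$ and on any ranking with $0$ first, agent $i$'s lottery is fixed. She is of the second or third kind with conditional probability $(\eta/m)/(1-\eta+\eta/m)\le\eta$. So the conditional expectation of $u_i(a)/u_i(0)$ is at most $2\eta$ for each $a\ne0$. Summing over agents, expected welfare is at most $1+2\eta(m-1)+\eta m$. Taking $\eta$ small proves the claim. ∎

## 4 Beyond Large Economies

Theorem 1 needs many agents. We now show that a single surplus agent is enough for individual ordinality to fail, provided there are at least five objects. In fact, any continuous and truthful way for one agent to choose among lotteries over about half of the objects can be part of a rule that satisfies our three axioms.

**Theorem 2.** *Suppose $n>m\ge2\ell+1$ with $\ell\ge1$. Let $B\subseteq A$ have $\ell+1$ elements. Let $\chi$ be a continuous map from $\mathcal U$ to probability vectors on $B$ such that $v(\chi(v))\ge v(\chi(v'))$ for all $v,v'\in\mathcal U$. Then there are an efficient, strategy-proof, and continuous rule $\varphi$ and rankings for the agents other than $1$ such that $\varphi_1(u)=\chi(u_1)$ whenever those agents have those rankings.*

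For example, let $m\ge5$ and $|B|=3$. Let $\bar v$ be the restriction of $v$ to $B$ minus its mean, and set
$$\chi(v)=\frac13\Big(\mathbf 1+\frac{\bar v}{\|\bar v\|_2}\Big).$$
This is the best lottery for $v$ in a disc inside the simplex. Any change in agent 1's preferences over lotteries on $B$ changes it. With $m=5$ and $n=6$, we have an example with six agents and six objects in Heo and Manjunath's model, restricted to a common worst object.

The proof uses two known rules. The first is top trading cycles, for agents who own one object each (Shapley and Scarf, 1974). It is strategy-proof (Roth, 1982) and gives nobody an object worse than her own. In order of departure, each agent receives her favorite remaining object. The second is the *diarchy* of Heo, Manjunath, and Alva (2026), in which a weighted coin decides which of two agents chooses first. We record the property of diarchies that we need.

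**Lemma 10.** *Suppose two agents choose in random order from a set of at least two objects. Their lotteries are the only feasible pair over that set that both find at least as good.*

*Proof.* If their favorites differ, each receives her favorite. Otherwise, they receive the common favorite with probabilities that sum to one, and each receives her second choice with the remaining probability. To be as well off, each needs at least her share of the favorite. So each must receive exactly that share, and her second choice otherwise. ∎

*Proof of Theorem 2.* Write $B=\{c,a_1,\dots,a_\ell\}$, and choose distinct objects $b_1,\dots,b_\ell$ outside $B$. Agent 2 owns $c$. Agents $3,\dots,m+1$ own the other objects, one each, and are divided into blocks.

- For each $j\le\ell$, the owners of $a_j$ and $b_j$ form a block. It **complies** if both rank $b_j$ first, the owner of $a_j$ ranks $a_j$ second, and the owner of $b_j$ ranks $c$ second.
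- Each other owner among $3,\dots,m+1$ forms a block by herself. It complies if she ranks her own object first.

A block's **local lotteries** result from its members choosing in turn among the block's objects and $c$. In a two-agent block, the owner of $a_j$ chooses first with probability $\chi_{a_j}(u_1)$. The rule is as follows, with all other agents receiving nothing.

1. If all blocks comply, each receives its local lotteries, and agent 1 receives what remains.
2. If exactly one block does not comply, it receives its local lotteries. Members of other blocks keep their own objects, and agent 2 receives what remains.
3. Otherwise, the $m$ owners run top trading cycles.

In the first case, block $j$ leaves $\chi_{a_j}(u_1)$ of $a_j$ and uses the same amount of $c$. So the allocation is feasible and agent 1 receives $\chi(u_1)$. The rule is continuous because, for fixed rankings, it is affine in $\chi(u_1)$.

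For efficiency, Lemma 1 covers the third case. In the other two, consider an allocation that is at least as good for everyone. In the first case, one-agent blocks must keep their favorites. Each two-agent block is a diarchy over all of $A$, so Lemma 10 fixes its lotteries. In the second case, complying blocks must keep their objects: each owner of $b_j$ and each lone owner holds her favorite, and each owner of $a_j$ then holds her best remaining object. The other block's lotteries are then fixed by Lemma 10, or directly if it has one member. In both cases, agent 1 or agent 2 holds all that remains and must keep it. So the allocation is unchanged.

For strategy-proofness, note that only block members affect which case applies. Agent 1 receives $\chi(u_1)$ or nothing. Agent 2 either cannot affect her lottery or takes part in top trading cycles. Agents beyond $m+1$ always receive nothing.

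Finally, consider a block member. If all other blocks comply, she receives her local lottery whatever she reports. This is a mixture of serial dictatorships with weights that she cannot affect. If some other block does not comply, she receives her top trading cycles object whatever she reports. Indeed, either the third case applies, or her block complies and keeps its objects. Top trading cycles also leaves a complying block with its objects, since an owner who ranks her object first keeps it, and the owner of $a_j$ prefers only $b_j$ to her own. In either event, truthful reporting is optimal. ∎

Both theorems use an outcome that everyone ranks last. We have not determined whether efficiency, strategy-proofness, and continuity imply individual ordinality when there are equally many agents and objects and rankings are unrestricted.
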